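# On Rapid Mixing in Deep Random Neural Networks with Shared Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field predictions for a network of finite width remain accurate at infinite depth if its hidden representations form a rapidly mixing Markov chain. Joudaki, Daneshmand and Bach assumed this property for batch-normalized networks that draw new weights in every layer. We prove it for networks that never draw new weights: one Gaussian matrix is applied at all depths, and the only fresh randomness is additive noise of arbitrarily small fixed variance. For smooth, bounded, odd layer maps, a globally and linearly stable mean field fixed point forces mixing from every input at a rate independent of the width. The mixing time is therefore at most logarithmic in the width, whereas two stable fixed points make it exponential. The result covers the classical tanh network at every gain, including its chaotic phase.

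## 1 Introduction

Mean field theory describes a wide random network by a recursion for a few order parameters. It underlies much of what is known about chaos in neural networks [15, 19] and about batch normalization (BN) at initialization [22]. Its standard justification fixes the depth and sends the width to infinity. This says little about a given network that is made deeper and deeper.

Joudaki, Daneshmand and Bach [11] traced this gap to one property, geometric ergodicity of the hidden representations, which they left as an assumption. The rate is what matters. A Doeblin argument typically gives a rate that is exponentially small in the width, and the resulting bounds are empty.

In their model each layer has its own weights, and averaging over them reduces the problem to a chain of small Gram matrices. A network in use has fixed weights, and a recurrent or looped network applies the same weights at every step. No such reduction is then available. The chain is high-dimensional and non-reversible, its invariant law has no formula, and at large gain nearby trajectories separate exponentially.

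We show that such a network nevertheless forgets its input. For most weight matrices and all inputs, the total variation distance to equilibrium is at most

$$\text{width}^{1/2}\,e^{-\alpha\cdot\text{depth}}$$

up to a constant, where $\alpha>0$ does not depend on the width.

### 1.1 Contributions

For shared Gaussian weights, smooth bounded odd layer maps and any fixed positive noise level, we prove the following.

- Stability of the mean field recursion implies a dimension-free gradient contraction, and hence mixing in $O(\log\text{width})$ layers. This holds unconditionally for tanh and sine networks at every gain, and for a class of BN networks.
- The same condition gives a dimension-free Poincaré inequality for the invariant law, and concentration of Gram matrices at all depths.
- If the recursion has two stable fixed points, mixing takes exponentially many layers.

## 2 Motivation

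Yang et al. [22] derived the mean field recursion for BN and proved its global convergence for linear activations. The finite-width bounds of [8, 11] rely on assumptions about the chain. Meterez et al. [13] avoid these assumptions for linear activations and orthogonal weights. Ergodicity and cutoff for unnormalized networks are studied in [1, 12]. These mixing and concentration results all use weights that are independent across layers.

With shared weights, the model is the noisy discrete-time version [15] of the network of Sompolinsky, Crisanti and Sommers [19]. Its mean field limit on bounded time intervals follows from large deviation principles [4, 16], and Lyapunov spectra have recently been derived by mean field methods [6, 21]. Physicists have long expected asymmetric couplings to destroy glassy behavior [7]. Mixing is a much stronger statement than the convergence of order parameters, because it concerns every event, including events defined in terms of the weights. For symmetric couplings, rapid mixing is known at high temperature [9]. We know of no earlier polynomial bound on the mixing time in the chaotic phase of the asymmetric network.

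## 3 Problem settings and background

**Notation and terminology.** An *array* is a matrix $X$ with $d$ rows and a fixed number of columns. Its rows $X_r$ are regarded as vectors. Functions and small matrices act on arrays row by row, while $d\times d$ matrices act by left multiplication. We write

$$\langle f(X)\rangle=\frac1d\sum_r f(X_r),\qquad \|X\|_d^2=\langle|X|^2\rangle,\qquad \operatorname{Gram}X=\langle X^{\otimes2}\rangle,$$

where $x^{\otimes2}=xx^\top$. The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$. The letters $Z$ and $\xi$ denote standard Gaussian vectors or arrays. Differential entropy is $\mathsf H$ and mutual information is $\mathsf I$. "With high probability" (w.h.p.) refers to $d\to\infty$.

**Setup.** Fix a batch size $n$, a noise level $\tau>0$, and an odd $C^2$ map $F:\mathbb R^n\to\mathbb R^n$ with $|F|\le B$ and bounded first and second derivatives. The representations $h_\ell\in\mathbb R^{d\times n}$ obey

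$$h_{\ell+1}=WF(h_\ell)+\tau\xi_{\ell+1},\qquad W\sim\mathcal N(0,1/d)^{d\times d},\tag{1}$$

with independent noises $\xi_\ell$. A BN layer with a smooth odd activation $\sigma$ corresponds to

$$F=\sigma\circ\phi,\qquad \phi(x)=\frac{x-\bar x}{\sqrt{\operatorname{Var}(x)+\varepsilon_0}},$$

where $\varepsilon_0>0$ is the usual stabilizer.

Given $W$, let $P$ be the Markov operator of (1). Since $F$ is bounded, Doeblin's condition gives a unique invariant law $\pi$. The Gram matrices and the mean field map are

$$G_\ell=\operatorname{Gram}F(h_\ell),\qquad \Gamma(G)=\mathbb E\,F(w)^{\otimes2},\quad w\sim\mathcal N(0,G+\tau^2I).$$

We put $\rho=B^2/(B^2+\tau^2)<1$, so that $S\preceq\rho(S+\tau^2I)$ whenever $0\preceq S\preceq B^2I$.

## 4 How can a chaotic network forget its input?

Let $G_*$ be a fixed point of $\Gamma$, let $V_*=G_*+\tau^2I$, and let $w\sim\mathcal N(0,V_*)$. For illustration take $n=1$ and $F=\beta\tanh$.

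Let $J$ be the Jacobian of $h_T$ with respect to $h_0$. Under common noise, an input perturbation $v$ becomes $Jv$. In the mean field picture each layer multiplies $|Jv|^2$ by $\mathbb EF'(w)^2$, which tends to infinity with $\beta$. This coupling therefore fails at large gain.

An observer of $h_T$ sees less than $Jv$. For a test function $f$,

$$\partial_vP^Tf=\mathbb E\big[\nabla f(h_T)\cdot\mathbb E[Jv\mid h_T]\big],\qquad \mathbb E\big|\mathbb E[Jv\mid h_T]\big|^2=\mathbb E[Jv\cdot J'v].$$

Here $J'$ is the Jacobian along a second path, drawn independently given the same two endpoints. If the paths are nearly independent away from their endpoints, a layer contributes $(\mathbb EF'(w))^2$ in place of $\mathbb EF'(w)^2$.

This number is always below one. For any $n$, put $A=\mathbb E\,DF(w)$. By Gaussian integration by parts, $Aw$ is the linear regression of $F(w)$ on $w$. Hence

$$AV_*A^\top\preceq G_*\preceq\rho V_*.\tag{2}$$

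The difficulty is to justify this picture for all inputs and directions, including those chosen after seeing $W$.

## 5 Main results

### 5.1 Mean field stability assumption

**Assumption 1.** Every orbit of $\Gamma$ converges to the same point $G_*$, and $D\Gamma(G_*)$ has spectral radius less than one.

This is a condition on a deterministic map of $n\times n$ matrices. It involves neither the width nor the chain.

### 5.2 Main results for standard activations

**Theorem 1 (Rapid mixing).** Fix $\tau>0$, and let $F$ be one of the following:

1. $\beta\tanh$ or $\beta\sin$, with $n=1$ and any $\beta>0$;
2. $\sigma\circ\phi$ with $n\ge2$, where $\sigma(x)=x$, or $\sigma(x)=\tanh(\beta x)/\beta$ or $\sin(\beta x)/\beta$ with $0<\beta\le\beta_0(n,\tau,\varepsilon_0)$.

There are $C,\alpha>0$, independent of $d$, such that w.h.p. over $W$,

$$\sup_h\|P^\ell(h,\cdot)-\pi\|_{tv}\le C\sqrt d\,e^{-\alpha\ell}\qquad\text{for all }\ell\ge0.\tag{3}$$

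In particular, a block of $O(\log d)$ layers halves the total variation distance between any two laws. This is the ergodicity assumption of [11], for blocks of the chain (1).

### 5.3 General activations

**Theorem 2 (Gradient contraction).** Under Assumption 1 there are $C,\alpha>0$, depending only on $(n,F,\tau)$, such that w.h.p. over $W$,

$$|\nabla P^\ell f|^2\le Ce^{-2\alpha\ell}\,P^\ell|\nabla f|^2\tag{4}$$

at every point, for all $\ell\ge0$ and all $C^1$ functions $f$ with bounded gradient. Moreover, (3) holds.

Inequality (4) is a discrete-time form of positive curvature [3, 17].

**Proof sketch of Theorem 2.** We split each representation into a mean and a fluctuation. The means may be correlated with $W$, but an entropy inequality forces them to decay (Section 7.1). The fluctuations behave as if the weights were resampled in each layer (Section 7.2). A cavity argument then shows that information is lost geometrically, so two paths with common endpoints decorrelate in between (Section 7.3). After a fixed number of layers, any perturbation is the sum of a small part and an isotropic part. The mechanism of Section 4 removes the isotropic part, which gives a contracting recursion for the best constant in (4) (Section 7.4).

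## 6 Consequences

**Corollary 3 (Concentration at every depth).** Under Assumption 1 there is a sequence $\eta_d\to0$ such that the following holds w.h.p. over $W$. For every input and all $\ell,t\ge0$,

$$\mathbb P\Big\{|G_\ell-G_*|>Ce^{-\alpha\ell}+\eta_d+\frac t{\sqrt d}\ \Big|\ W\Big\}\le2e^{-t^2/C}.$$

Also, $\operatorname{Var}_\pi f\le C\,\mathbb E_\pi|\nabla f|^2$ for all bounded $C^1$ functions $f$ with bounded gradient.

*Proof.* Write $f(h_\ell)-P^\ell f(h_0)$ as the sum of the martingale increments $P^{\ell-k}f(h_k)-P^{\ell-k+1}f(h_{k-1})$. Apply the Gaussian Poincaré inequality and (4) to each increment, and let $\ell\to\infty$. This proves the second claim.

Gaussian concentration, applied to the same increments, shows that $f(h_\ell)$ is sub-Gaussian with variance proxy $C\operatorname{Lip}(f)^2$. Take $f(h)=|\operatorname{Gram}F(h)-G_*|$, which is $C/\sqrt d$-Lipschitz. One layer with common noise brings any two inputs within distance $C\sqrt d$, so $|P^\ell f-\mathbb E_\pi f|\le Ce^{-\alpha\ell}$. Finally, $\mathbb E_\pi f\le\sup P^Lf$ for every $L$, so $\mathbb E_\pi f\to0$ in probability by Corollary 9 below. ∎

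Some condition like Assumption 1 is necessary.

**Proposition 4 (Slow mixing).** Suppose $\Gamma$ has two distinct fixed points at which $D\Gamma$ has spectral radius less than one. Then there is $c>0$ such that w.h.p. some inputs $h,h'$ satisfy $\|P^\ell(h,\cdot)-P^\ell(h',\cdot)\|_{tv}\ge1/2$ for all $\ell\le e^{cd}$.

*Proof.* The fixed points $G^{(1)},G^{(2)}$ have disjoint neighborhoods that trap every sequence with $|G_{\ell+1}-\Gamma(G_\ell)|\le2\delta$, for some $\delta>0$. By Corollary 9, the Markov property and Gaussian concentration, this inequality fails at a given $\ell\ge L$ with conditional probability at most $e^{-2cd}$.

Start from independent rows $\mathcal N(0,G^{(i)}+\tau^2I)$. By oddness, Lemma 7 applies with $z_t=h_t$, so $G_0,\dots,G_L$ lie w.h.p. in the $i$-th neighborhood. A union bound over the later layers finishes the proof. ∎

## 7 Proof of main theorem

Depths are fixed as $d\to\infty$. We write $o(1)$ for convergence to zero in probability, measuring arrays in $\|\cdot\|_d$. The event $\|W\|>3$ has exponentially small probability, and on it we set all parameters built from $W$ to zero. The norms of all arrays below have bounded moments of every order, so their $o(1)$ estimates also hold in $L^2$.

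An *input* is a choice of $h_0$ as a measurable function of $W$, for each $d$. To prove a statement for all $h$ at once, we let the input be a counterexample whenever one exists. The relevant suprema can be taken over countable dense sets, so this choice can be made measurable.

### Main tools

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use five facts.

**(F1) Gaussian conditioning** [5]. Let $e_1,e_2,\dots$ be orthonormal for $\|\cdot\|_d$. Suppose each is a function of the earlier answers $We_i$ and of randomness independent of $W$. Then the answers are independent standard Gaussian vectors, independent of that randomness. Given all of this, $W$ keeps its original law on the orthogonal complement of the $e_i$.

**(F2) Gaussian contraction** [3, 10]. Let $U\sim\mathcal N(0,D)$ and $U'\sim\mathcal N(0,V-D)$ be independent, with $V\succ0$ and $D\preceq rV$. Then

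$$\operatorname{Cov}\mathbb E[f(U+U')\mid U]\preceq r\operatorname{Cov}f(U+U').$$

If $U\to U+U'\to Y$ is a Markov chain, then $\mathsf I(U;Y)\le r\,\mathsf I(U+U';Y)$. These are the decay of variance and of entropy under the Ornstein–Uhlenbeck semigroup.

**(F3) Talagrand's inequality** [20]. A law with relative entropy $K$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2K$.

**(F4) Comparison of densities.** For positive joint densities $p(\omega,y)$ and $p'(\omega,y)$, Jensen's inequality gives

$$\log\frac{p'(y')}{p(y)}\ge\mathbb E\log\frac{p'(\tilde\omega,y')}{p(\tilde\omega,y)},\qquad\tilde\omega\sim p(\cdot\mid y).\tag{5}$$

Let $(U,U')$ be arrays independent of $\xi$, and put $\eta^2=\mathbb E\|U-U'\|_d^2$. Take $\omega=(U,U')$, $y=U+\tau\xi$ and $y'=U'+\tau\xi$. Cauchy–Schwarz then gives a continuity bound of the type in [18]:

$$|\mathsf H(U+\tau\xi)-\mathsf H(U'+\tau\xi)|\le Cd(\eta+\eta^2).\tag{6}$$

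**(F5) Powers of $W$** [2]. For each fixed $k$, $\|W^k\|\le k+1+o(1)$.

### 7.1 The orbit of the means

Let $F_V(m)$ and $S_V(m)$ be the mean and covariance of $F(m+V^{1/2}Z)$. For $V\succeq\tau^2I$, both are smooth in $(m,V)$ with bounded derivatives. The first is odd in $m$ and the second is even. Consider

$$u_t=F_{V_t}(m_t),\qquad m_{t+1}=Wu_t,\qquad V_{t+1}=\tau^2I+\langle S_{V_t}(m_t)\rangle.\tag{7}$$

These are the analogues of the equations of Mézard and Sakellariou [14].

Unless stated otherwise, we start after one noisy layer, with $u_1=F(h_1)$, $m_2=Wu_1$ and $V_2=\tau^2I$. Put $\bar G_t=\operatorname{Gram}u_t+V_{t+1}-\tau^2I$, and write the recursion as $(u_{t+1},\bar G_{t+1})=\Phi(u_t,\bar G_t)$.

**Lemma 5.** For every $\varepsilon>0$ there is $L$ with the following property. For every input and fixed $t\ge L$, w.h.p. the empirical law of the rows of $Wu_t$ is within $\varepsilon$ of $\mathcal N(0,\operatorname{Gram}u_t)$ in the bounded Lipschitz metric.

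*Proof.* **Step 1: an entropy inequality.** A *program* submits a sequence of queries with bounded entries to $W$. Each query is a function of a seed array $y$, auxiliary Gaussian arrays $\xi$, and earlier answers. Orthonormalize the columns of the queries, adding an arbitrary new direction when a column is dependent. Let $g=(g_1,g_2,\dots)$ be the corresponding answers.

Run the program from $y=m+V^{1/2}Z$, where $(W,m,V)$ is independent of $(Z,\xi)$, both $\|m\|_d$ and $V$ are bounded, and $V\succeq\tau^2I$. Let $\gamma_V$ be the $\mathcal N(0,V)$ density, $\gamma$ the standard Gaussian law, and $\nu(y)\propto e^{-|y|}$ a probability density. Integrating over $y$ and using (F1), we get

$$\mathbb E\exp\Big\{d\big\langle f(y,\xi,g)+\log\nu(y)-\log\gamma_V(y-m)\big\rangle\Big\}=\Big(\int e^f\,d\nu\,d\gamma\Big)^d$$

for bounded continuous $f$ of finitely many coordinates. This identity is a relative of the large deviation computations in [4, 16]. By Markov's inequality,

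$$\langle f\rangle-\log\int e^f\,d\nu\,d\gamma\le\langle\log\gamma_V(y-m)-\log\nu(y)\rangle+o(1).\tag{8}$$

Steps 3 and 4 argue by contradiction. From bad events whose probabilities do not tend to zero, we extract diagonally a sequence of bad outcomes with $d\to\infty$ along which:

- $\|W\|\le3$, and $\|Z\|_d^2\to n$ for each seed;
- (8) holds for countably many given programs, and for a countable family of $f$ sufficient for the Donsker–Varadhan formula;
- all joint empirical row laws, covariances $V$, Gram matrices and Gram–Schmidt coefficients converge.

In the limit, arrays become random vectors. Let $\mathcal H\subset L^2$ be the closed span of the queries. By Fatou's lemma, $W$ induces a linear map $\mathcal W:\mathcal H\to L^2$ of norm at most $3$. On the queries of a given program, $\mathcal Wu=\sum_j(Ru)_jg_j$ for an isometry $R$ into $\ell^2$.

Since $\log\nu$ grows linearly, (8) passes to the limit and gives

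$$\mathrm{KL}\big(\operatorname{Law}(y,\xi,g)\,\|\,\nu\otimes\gamma\big)\le-\tfrac12\log\det(2\pi eV)-\mathbb E\log\nu(y).$$

Let $\hat y$ be a linear function of finitely many $g_j$. Let $Q_{\hat y}$ be the law under which $(\xi,g)$ is standard Gaussian and, given these, $y\sim\mathcal N(\hat y,V)$. Changing the reference measure yields

$$\mathrm{KL}\big(\operatorname{Law}(y,\xi,g)\,\|\,Q_{\hat y}\big)\le\tfrac12\Big(\mathbb E|V^{-1/2}(y-\hat y)|^2-n\Big).\tag{9}$$

The main program has seed $h_1$ and computes the orbit $(u_t,\bar G_t)$. For all $s,j\ge1$ it also computes a *branch*: it forms

$$y^{s,j}=Wu_s+V_{s+1}^{1/2}\xi^{s,j},$$

and follows the $\Phi$-orbit of $(F(y^{s,j}),\operatorname{Gram}F(y^{s,j}))$, indexed from time $s+1$. Each branch is itself a program with seed $y^{s,j}$.

**Step 2: weak convergence improves with depth.** By (9) with $\hat y=0$, the limiting law of the main program is absolutely continuous with respect to $Q_0$. Suppose $w_j\to0$ weakly in $\mathcal H^n$ and $\operatorname{Gram}w_j\to D$. Then for every random vector $X$ that is a function of $(y,\xi,g)$,

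$$(X,\mathcal Ww_j)\Rightarrow(X,D^{1/2}Z),\qquad Z\text{ independent of }X.\tag{10}$$

This holds under $Q_0$, where $\mathcal Ww_j$ is Gaussian and its covariance with each fixed $g_i$ tends to zero. It is preserved when $Q_0$ is multiplied by an integrable density. In the same way, $(X,\xi^{s,j})\Rightarrow(X,Z)$ as $j\to\infty$.

Give the states $(u,\bar G)$ the weak topology in $u$. The closure of the set of states that occur is compact and metrizable. Suppose $x^j=(u^j,\bar G^j)\to x=(u,\bar G)$, and pass to a subsequence with *defect* $D=\lim\operatorname{Gram}(u^j-u)$. If $V=\bar G-\operatorname{Gram}u+\tau^2I$, the corresponding covariances for $x^j$ tend to $V-D$.

By (10), the first component of $\Phi x^j$ converges weakly to

$$\mathbb E_ZF_{V-D}(\mathcal Wu+D^{1/2}Z)=F_V(\mathcal Wu).$$

The second component converges likewise, so $\Phi$ is continuous. The new defect is

$$D^+=\mathbb E\operatorname{Cov}_ZF_{V-D}(\mathcal Wu+D^{1/2}Z).$$

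If $D\preceq rV$, then (F2) gives $D^+\preceq r\,\mathbb ES_V(\mathcal Wu)\preceq\rho rV^+$, where $V^+$ is the next covariance. Initially $D\preceq V$. Hence, writing $u(\cdot)$ for the first component,

$$\limsup_j\|u(\Phi^kx^j)-u(\Phi^kx)\|_{L^2}\le\delta_k:=\sqrt{(B^2+n\tau^2)\rho^k}.\tag{11}$$

**Step 3: the orbit nearly returns.** For each $k$ there is $L$ such that, for every input, w.h.p.

$$\|u_s-u_{s'}\|_d\le3\delta_k\quad\text{for some }s,s'\text{ with }s+k<s'\le L.\tag{12}$$

Otherwise, a diagonal extraction with $L\to\infty$ gives a limiting orbit in which all such distances are at least $3\delta_k$. Applying (11) to a convergent subsequence of its states gives a contradiction.

**Step 4: a return forces Gaussianity.** Fix $t\ge L$ and suppose the lemma fails. Extract a limit in which its conclusion fails and (12) holds for a fixed pair $s,s'$.

Let $u^j_i$ be the first component of branch $(s,j)$ at time $i$. The initial states of these branches converge to $(u_{s+1},\bar G_{s+1})$. By (11), for large $j$, both $u^j_{s'}-u_{s'}$ and $u_t^j-u_t$ have norm at most $2\delta_k$.

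Apply (9) to this branch with $\hat y=\mathcal Wu^j_{s'}$. Since

$$y^{s,j}-\hat y=V_{s+1}^{1/2}\xi^{s,j}+\mathcal W(u_s-u^j_{s'}),$$

the right side of (9) is $O(\delta_k)$. By data processing and Pinsker's inequality, the law of $\mathcal Wu_t^j$ is within $O(\sqrt{\delta_k})$ of $\mathcal N(0,\operatorname{Gram}u_t^j)$. The same then holds for $u_t$ in the bounded Lipschitz metric. This is a contradiction if $k$ was chosen large enough. ∎

**Corollary 6.** For every $\delta>0$ there is $L$ such that, for every input and fixed $t\ge L$, w.h.p. $\|m_t\|_d\le\delta$ and $|\bar G_{t+1}-\Gamma(\bar G_t)|\le\delta$. Under Assumption 1, also $|\bar G_t-G_*|+|V_t-V_*|\le\delta$.

*Proof.* For large $t$, Lemma 5 gives

$$\bar G_{t+1}=\Gamma(\bar G_t)+O(\varepsilon),\qquad\operatorname{Gram}u_{t+1}=\mathbb E_ZF_{V_{t+1}}\big((\operatorname{Gram}u_t)^{1/2}Z\big)^{\otimes2}+O(\varepsilon).$$

Let $r_t\le1$ be the least number with $\operatorname{Gram}u_t\preceq r_t(\bar G_t+\tau^2I)$. By oddness the last expectation is a covariance, and (F2) bounds it by $r_t\Gamma(\bar G_t)$. Thus $r_{t+1}\le\rho r_t+O(\varepsilon)$.

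Under Assumption 1, compactness and local stability give $\Gamma^k\to G_*$ uniformly on $\{G\succeq0:\operatorname{tr}G\le B^2\}$. Iterate both estimates $k$ times, choosing first $k$ large and then $\varepsilon$ small. ∎

### 7.2 Fluctuations see fresh weights

A *centered recursion* has the form

$$z_1=N_1\xi_1,\qquad q_t=f_t(\theta,z_t)-\mathbb E_Zf_t(\theta,\Sigma_t^{1/2}Z),\qquad z_{t+1}=Wq_t+N_{t+1}\xi_{t+1},$$

where

$$\Sigma_1=N_1N_1^\top,\qquad S_t=\langle\operatorname{Cov}_Zf_t(\theta,\Sigma_t^{1/2}Z)\rangle,\qquad\Sigma_{t+1}=S_t+N_{t+1}N_{t+1}^\top.$$

The parameter $\theta$ is a random array with $\|\theta\|_d\le C$. Bounded small matrices, such as the $N_t$, are included in $\theta$ as constant columns. The maps $f_t$ are continuous and satisfy $|f_t(\theta_r,z)|\le C(1+|b_r|+|z|)$. Here $b$ is a block of columns of $\theta$ with *uniformly square-integrable* rows:

$$\lim_{M\to\infty}\limsup_d\mathbb E\langle|b|^2\mathbf 1_{|b|>M}\rangle=0.$$

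If $z$ also has such rows, then $f_t(\theta,z)$ changes little when $z$ changes little in $\|\cdot\|_d$ and $\theta$ changes little entrywise. To see this, use uniform continuity on a compact set containing most rows, and the growth bound on the other rows.

**Lemma 7.** Suppose $\theta$, $W$ and the noise are independent. Let $\Pi_t$ project onto the column span of $q_1,\dots,q_{t-1}$. On an extension of the probability space:

(a) $\Pi_tq_t=o(1)$ and $Wq_t=S_t^{1/2}Z_t+o(1)$, with $Z_t$ independent of $(\theta,q_1,\dots,q_t)$.

(b) For each $s\ge2$ there is $W_0$, distributed as $W$, with $(W-W_0)(I-\Pi_s)=0$, such that $W_0$, $Z_{s-1}$ and $(\theta,\Pi_s)$ are independent. Their construction does not involve $\xi_s,\xi_{s+1},\dots$. Moreover, $(W-W_0)q_t=o(1)$ for $t\ge s$.

(c) The $d\times d$ matrix $R_t=\mathbb E[q_tq_t^\top\mid W,\theta]/d$ satisfies $\mathbb E|R_t|^2\to0$.

*Proof.* Assume (a) before time $t$. Up to $o(1)$, the rows of $q_t$ are then independent and centered given $(\theta,q_1,\dots,q_{t-1})$, and they are uniformly square-integrable. The weak law of large numbers gives $\Pi_tq_t=o(1)$ and $\operatorname{Gram}q_t=S_t+o(1)$. Applying (F1) to $(I-\Pi_t)q_t$ proves (a) at time $t$.

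For (b), take $W_0=W(I-\Pi_s)+W'\Pi_s$ with an independent copy $W'$, and use (F1) and (a).

For (c), run a second recursion $q'_t$ after the first, with the same $(W,\theta)$ and independent noise. The same induction gives $q_t^\top q_t'/d=o(1)$. Finally, $\mathbb E|R_t|^2=\mathbb E|q_t^\top q'_t/d|^2$. ∎

The next lemma allows the parameters to depend on $W$ in an arbitrary way.

**Lemma 8.** Suppose only that $W$ and $\xi$ are independent and that $\mathsf I(\theta;\xi\mid W)=o(d)$. On an extension there are independent $\hat\theta,\hat W,\hat\xi$, with $(\hat W,\hat\xi)$ distributed as $(W,\xi)$ and $\max_r|\hat\theta_r-\theta_r|\to0$, whose centered recursion satisfies

$$\hat z_t=z_t+o(1),\quad\hat q_t=q_t+o(1),\quad\hat\Sigma_t=\Sigma_t+o(1),\quad(W-\hat W)q_t=o(1).$$

If $\xi_{>s}$ is independent of $(W,\theta,\xi_{\le s})$, the construction does not involve $\xi_{>s}$ and leaves it unchanged. If this holds with $s=0$, then $\mathbb E[q_t\mid W,\theta]=o(1)$.

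*Proof.* Round $\theta$ to a grid of mesh $\delta$. The result $\hat\theta$ takes at most $e^{C_\delta d}$ values, so $\mathsf I(\hat\theta;W)\le C_\delta d$. Apply (F3) to $\sqrt d\,W$ given $\hat\theta$. This yields $\hat W$ independent of $\hat\theta$, with $\mathbb E|W-\hat W|^2\le2C_\delta$. We draw it given $(W,\hat\theta)$, independently of everything else.

Next apply (F3) to $\xi$ given $(W,\theta)$, or only to $\xi_{\le s}$ in the case described. This yields $\hat\xi=\xi+o(1)$, independent of $(W,\hat W,\theta)$. By Lemma 7(c),

$$\mathbb E\big[\|(W-\hat W)\hat q_t\|_d^2\mid W,\hat W,\theta\big]\le|W-\hat W|^2\,|\hat R_t|=o(1).$$

Now use $Wq_t-\hat W\hat q_t=W(q_t-\hat q_t)+(W-\hat W)\hat q_t$ and the continuity noted above. By induction, all errors vanish as $d\to\infty$ and then $\delta\to0$. Let $\delta$ tend to zero slowly with $d$.

For the last claim, the conditional mean $\mu$ of $\hat q_t$ satisfies $\mu\mu^\top/d\preceq\hat R_t$, so $\mu=o(1)$. ∎

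**Corollary 9.** For every $\delta>0$ there is $L$ such that w.h.p., for all $h$, expectations given $W$ and $h_0=h$ satisfy $\mathbb E|G_{L+1}-\Gamma(G_L)|\le\delta$. Under Assumption 1, they also satisfy

$$\mathbb E|G_L-G_*|\le\delta,\qquad\|\mathbb E\,DF(h_L)-A\|_d\le\delta.$$

*Proof.* For any input, $z_t=h_t-m_t$ with $t\ge2$ is a centered recursion. Its parameter is $\theta=(m_t)$, its maps are $f_t=F(m_t+z)$, and $\Sigma_t=V_t$. Lemmas 7 and 8 give $G_t=\bar G_t+o(1)$. Using $DF(m_L+z)$ as the last map gives

$$\mathbb E[DF(h_L)\mid W,\theta]=\partial_mF_{V_L}(m_L)+o(1).$$

Apply Corollary 6 and average over $h_1$. ∎

### 7.3 Loss of information

**Lemma 10.** There is $C$ such that for all fixed $1\le t<T$, w.h.p. over $W$, the chain with weights $W$ started from any $h$ satisfies

$$\mathsf I(h_t;h_T)\le C\rho^{T-t}d.$$

*Proof.* First let $m_1,\dots,m_T$ be arbitrary deterministic arrays of bounded norm. Define $u_t$ and $V_t$ as in (7), with $V_1=\tau^2I$, and consider

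$$h_{t+1}=m_{t+1}+Wq_t+\tau\xi_{t+1},\qquad q_t=F(h_t)-u_t.\tag{13}$$

Write $\mathsf I_a$ for mutual information when this chain starts at time $a$ from $m_a+V_a^{1/2}Z$. We claim that for $a<t<T$,

$$\mathsf I_a(h_{t-1};h_T\mid W)\le\rho\,\mathsf I_t(h_t;h_T\mid W)+o(d).\tag{14}$$

Take $W_0$ from Lemma 7(b) with $s=t$. Put $U_0=m_t+S_{t-1}^{1/2}Z_{t-1}$, and run (13) with weights $W_0$ from $h_t^0=U_0+\tau\xi_t$, using the same later noise. Lemma 7 and induction give $h_i^0=h_i+o(1)$ and $\Pi_tq_i^0=o(1)$ for $i\ge t$. Write $Y=h_T$ and $Y_0=h^0_T$.

Apply (6) conditionally on everything except $\xi_t,\dots,\xi_T$. This gives

$$\mathsf H(Y\mid h_{t-1},W)=\mathsf H(Y_0\mid U_0,W_0)+o(d).\tag{15}$$

Let $p_W$ be the density of $h_T$ for the chain with weights $W$ started at time $t$. Then $\mathsf H(Y\mid W)\le-\mathbb E\log p_W(Y)$. We compare $p_W(Y)$ with $p_{W_0}(Y_0)$ by (5), taking $\omega=(h_t,\dots,h_{T-1})$.

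The posterior path $\tilde\omega$ is drawn given $(W_0,Y_0)$. Since $\Pi_t$ is independent of $W_0$ and of the path $h^0$, the tuple $(W_0,\Pi_t,\tilde\omega,Y_0)$ has the same law as $(W_0,\Pi_t,h^0_t,\dots,h^0_T)$. The queries of the posterior path therefore satisfy

$$(W-W_0)\tilde q_i=(W-W_0)\Pi_t\tilde q_i=o(1).$$

Replacing $(W_0,Y_0)$ by $(W,Y)$ thus changes each Gaussian residual of that path by $o(1)$ in $L^2$. By Cauchy–Schwarz, its log-density changes by $o(d)$ in expectation. Hence

$$\mathsf H(Y\mid W)\le\mathsf H(Y_0\mid W_0)+o(d).$$

Together with (15), this bounds the left side of (14) by $\mathsf I(U_0;Y_0\mid W_0)+o(d)$. Now (F2) proves (14), because $S_{t-1}\preceq\rho V_t$.

The Gaussian channel bound gives $\mathsf I_a(h_{T-1};h_T\mid W)\le Cd$, with $C$ independent of $T$. Iterate (14) with $a=t-1$, and then use it once with $a=1$. This yields

$$\mathsf I_1(h_t;h_T\mid W)\le C\rho^{T-t}d+o(d).\tag{16}$$

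The error is uniform in the arrays $m_i$, since the argument applies to every sequence of them.

The actual network is (13) with $m_1=WF(h_0)$ and $m_{i+1}=Wu_i$. Let $E$ be the event that $\|W\|\le3$ and its mutual information exceeds $2C\rho^{T-t}d$. Apply Lemma 8, including $\mathbf 1_E$ in the parameter. By (6), replacing $(W,\theta)$ by $(\hat W,\hat\theta)$ changes both $\mathsf H(h_T)$ and $\mathsf H(h_T\mid\xi_{\le t})$ by $o(d)$ in mean. Since $\hat W$ is independent of $\hat\theta$, (16) gives

$$2C\rho^{T-t}\,\mathbb P(E)\le C\rho^{T-t}\,\mathbb P(E)+o(1).$$

Thus $\mathbb P(E)\to0$. ∎

From now on Assumption 1 holds. Given $W$ and $h_0$, a *bridge pair* consists of a path $(h_1,\dots,h_T)$ and a copy $(h'_1,\dots,h'_T)$ that is conditionally independent of it given the common endpoint $h_T=h_T'$. Put $h_0'=h_0$, and define linear maps on $n\times n$ matrices by

$$K_t(\Sigma)=\langle DF(h_t)\,\Sigma\,DF(h_t')^\top\rangle.$$

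**Lemma 11.** There are positive numbers $\varepsilon_T\to0$ such that, for each fixed $T$, w.h.p. over $W$,

$$\sup_h\mathbb P\{\|K_{T-1}\cdots K_0\|>\varepsilon_T\mid W,h_0=h\}\le C_T/d.$$

*Proof.* Fix a small $\delta$ and take $L$ from Corollary 9. Suppose first that the two paths are independent, and let $t\ge L$. Given $h_t$ and $h'_{t-L}$, the entries of

$$\langle DF(h_t)\otimes(DF(h'_t)-A)\rangle$$

have mean $O(\delta)$. They are $C_L/\sqrt d$-Lipschitz in the last $L$ noises of the second path. The same reasoning applies to $\langle DF(h_t)\rangle-A$. Hence $K_t$ is within $C\delta$ of the map $\Sigma\mapsto A\Sigma A^\top$, except with probability $Ce^{-cd}$. The constant $c>0$ does not depend on $t$ or $T$.

For a bridge pair, the joint law of the first path and $h'_t$ has density $e^{i(h'_t,h_T)}$ with respect to the product law. Here

$$i(x,y)=\log p^{T-t}(x,y)-\log p^T(h,y),$$

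and $p^j$ is the $j$-step transition density. The pair $(h'_t,h_T)$ is distributed as $(h_t,h_T)$. By Lemma 10, $\mathbb Ei\le cd/4$ whenever $T-t\ge k$, for a constant $k\ge1$.

The gradients of $\log p^j(x,y)$ are bounded linear images of the conditional means of the first and last noises. Their mean squared norms are therefore $O(d)$. The path is $C_T$-Lipschitz in the noise, so the Gaussian Poincaré inequality gives $\operatorname{Var}i\le C_Td$. For $L\le t\le T-k$, the exceptional event for $K_t$ thus has bridge probability at most

$$\mathbb P(i>cd/2)+Ce^{cd/2}e^{-cd}\le C_T/d.$$

By (2), the map $\Sigma\mapsto A\Sigma A^\top$ has norm at most $\rho$ for the norm $|V_*^{-1/2}\Sigma V_*^{-1/2}|$. Choose $\delta$ so that each unexceptional $K_t$ has norm at most $(1+\rho)/2$. There are at most $L+k$ other factors, and they are bounded. ∎

### 7.4 Contraction of gradients

We first control the propagation of the mean perturbation.

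**Lemma 12.** Fix a bound on the norms of the blocks below. There is $C$ such that for every $N$ there is $\delta>0$ with the following property. W.h.p.,

$$\|WA_N\cdots WA_1\|\le CN^3\rho^{N/2}$$

for all row-wise linear maps $A_t$ whose $n\times n$ blocks obey that bound and are within $\delta$ of $A$ on all but $\delta d$ rows.

*Proof.* Up to an error $C_N\delta$, we may take $A_t=A+E_t$, where $E_t$ is supported on $\delta d$ rows. The maps $A$ and $W$ commute. By (2) and (F5), the terms containing at most one $E_t$ have total norm at most $CN^3\rho^{N/2}$.

Every other term contains a submatrix of some $W^i$, $1\le i\le N$, with at most $\delta d$ rows and columns. For fixed Euclidean unit vectors $p,p'$, (F1) gives $p'^\top W^ip=o(1)$, uniformly in $p,p'$. This function is $C_N$-Lipschitz on $\{\|W\|\le3\}$. By Gaussian concentration for a Lipschitz extension, its absolute value exceeds $\eta$ on that set with probability at most $2e^{-c_N\eta^2d}$, for large $d$.

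The $1/4$-nets of the unit spheres on all supports of size $\delta d$ have at most $e^{C\delta\log(1/\delta)d}$ points in total. A union bound makes all these submatrices arbitrarily small when $\delta$ is small. ∎

Let $c_T=c_T(W)$ be the best constant in $|\nabla P^Tf|\le c_T(P^T|\nabla f|^2)^{1/2}$. Then $c_{T+T'}\le c_Tc_{T'}$, and $c_T\le C^T$ when $\|W\|\le3$.

**Lemma 13.** There are $s$ and $C$ such that for every fixed $T\ge1$, w.h.p.

$$c_{s+T}\le\tfrac12c_T+C\sqrt{\varepsilon_T}.$$

*Proof.* Choose an input $h_0$ and a direction $v_0$ with $\|v_0\|_d=1$, both functions of $W$. It suffices to prove the corresponding bound for this choice, along a subsequence of any given sequence of widths. Put $v_{t+1}=W\,DF(h_t)v_t$, and let $(m_t,V_t)$ be the orbit from Section 7.1.

**Step 1: mean and fluctuation of the perturbation.** We construct a decomposition $v_t=\bar v_t+\zeta_t+o(1)$ for $2\le t\le s$, such that $(z_t,\zeta_t)$ is a centered recursion with $z_t=h_t-m_t$. Start with $\bar v_2=v_2$ and $\zeta_2=0$.

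The array $\bar v_t$ may put mass on a few rows. Pass to a subsequence along which the law of a uniformly chosen row converges. Choose $M_t=M_t(d)\to\infty$ so slowly that the second moment truncated at $M_t$ converges to that of the limit. Then $b_t=\bar v_t\mathbf 1_{|\bar v_t|\le M_t}$ has uniformly square-integrable rows. Use the map

$$f_t(z,\zeta)=\big(F(m_t+z),\ DF(m_t+z)(b_t+\zeta)\big).$$

Let $\Xi_t$ be the block $\operatorname{Cov}(\zeta,z)$ of $\Sigma_t$, and put $\dot V_t=\Xi_t+\Xi_t^\top$. Differentiate the mean and covariance of $F(m_t+\epsilon b_t+z+\epsilon\zeta)$ at $\epsilon=0$, for $(z,\zeta)\sim\mathcal N(0,\Sigma_t)$. This shows that the Gaussian mean of the second component of $f_t$ is

$$\partial_mF_{V_t}(m_t)b_t+\partial_VF_{V_t}(m_t)[\dot V_t],$$

and that

$$\dot V_{t+1}=\big\langle\partial_mS_{V_t}(m_t)[b_t]+\partial_VS_{V_t}(m_t)[\dot V_t]\big\rangle.\tag{17}$$

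Define

$$\bar v_{t+1}=W\big(A_t\bar v_t+\partial_VF_{V_t}(m_t)[\dot V_t]\big).\tag{18}$$

On rows where $|\bar v_t|\le M_t$, the block of $A_t$ is $\partial_mF_{V_t}(m_t)$. On the other rows it is $DF(h_t)$, rounded to mesh $1/M_t$. With these definitions,

$$v_{t+1}-\bar v_{t+1}-\zeta_{t+1}=W\big[DF(h_t)(v_t-\bar v_t-\zeta_t)+(DF(h_t)-A_t)(\bar v_t-b_t)\big],$$

which is $o(1)$ by induction.

There are $O(d/M_t^2)$ exceptional rows at time $t$. Given $(W,h_1)$, the rounded entries therefore take $e^{o(d)}$ values in total, and they determine all parameters. Hence Lemma 8 applies, with noise $\xi_2,\xi_3,\dots$.

Suppose $\|m_t\|_d+|V_t-V_*|\le\delta$. By parity, $\partial_VF_V(0)=0$ and $\partial_mS_V(0)=0$. The terms coupling (17) and (18) thus have operator norm $O(\delta)$. The remaining operator in (17) is $D\Gamma(G_*)+O(\delta)$. The blocks of $A_t$ are within $O(\sqrt\delta)$ of $A$ on all but $\delta d+o(d)$ rows.

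By Assumption 1 and Lemma 12, we can choose $N$, and then $\delta$, so that $N$ such layers halve $\|\bar v_t\|_d+|\dot V_t|$. Corollary 6 applies after a fixed number of initial layers, which cost a constant factor. Thus, for any $\eta>0$, there is $s$ independent of $T$, $h_0$ and $v_0$ such that w.h.p.

$$\|\bar v_s\|_d+|\dot V_s|\le\eta.\tag{19}$$

**Step 2: removing the correlation with the state.** Equation (19) controls the symmetric part of $\Xi_s$. We remove its antisymmetric part by rotating the noise. Put $\Omega=(\Xi_s^\top-\Xi_s)/(2\tau^2)$, which is determined before $\xi_s$ is drawn. Since $e^{\epsilon\Omega}\xi_s$ has the same conditional law as $\xi_s$,

$$\partial_{v_0}P^{s+T}f(h_0)=\mathbb E\big[\nabla P^Tf(h_s)\cdot(v_s+\tau\Omega\xi_s)\mid W\big].\tag{20}$$

Include $\tau\Omega\xi_s$ in $\zeta_s$ as a noise term. Its covariance with $z_s$ in $\Sigma_s$ becomes $\dot V_s/2$. Define

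$$\tilde v=\zeta_s-\tfrac12\dot V_sV_s^{-1}z_s.$$

Under $\mathcal N(0,\Sigma_s)$, the variables $\tilde v$ and $z_s$ are independent. For small $\eta$, (19) gives w.h.p.

$$\|v_s+\tau\Omega\xi_s-\tilde v\|_d\le\tfrac14.\tag{21}$$

Let $J$ be the Jacobian from $h_s$ to $Y=h_{s+T}$. Continue the centered recursion by propagating $\tilde v$ with $J$. At each later time the perturbation query has Gaussian mean zero and is uncorrelated with the state query. This is therefore still a centered recursion, and its parameters do not involve the later noise.

**Step 3: the isotropic part is invisible at the output.** Apply Lemma 8, followed by Lemma 7(b) at time $s$. We obtain a $\sigma$-field $\mathcal B$ that contains $W$ and the first $s$ layers and is independent of the later noise. It also contains independent variables $\hat\theta,W_0,Z,\tilde Z$ such that

$$h_s=\hat h+o(1),\qquad\tilde v=\tilde\Sigma^{1/2}\tilde Z+o(1),\qquad(W-W_0)q_t=o(1)\quad(t\ge s).\tag{22}$$

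Here $\hat h=\hat m_s+\hat V_s^{1/2}Z$, and $\tilde\Sigma$ is a function of $\hat\theta$ that is bounded independently of $T$. The query $q_t$ includes both the state and the perturbation. Set $\mathcal A=\sigma(\hat\theta,W_0,Z)$ and $X=(h_{s+1},\dots,h_{s+T})$.

Compare the law of $X$ given $\mathcal B$ with the law of (13) started from $\hat h$, with parameters $\hat\theta$ and weights $W_0$. The latter law is $\mathcal A$-measurable. By (22), the two drifts differ by $o(1)$ in $L^2$ along $X$. Summing the relative entropies of the Gaussian transitions gives

$$\mathsf I(\mathcal B;X\mid\mathcal A)=o(d).$$

Let $X'$ be a conditionally independent copy of $X$ given $(\mathcal B,Y)$, with Jacobian $J'$. By the chain rule and conditional independence,

$$\mathsf I(\mathcal B;X,X'\mid\mathcal A)\le\mathsf I(\mathcal B;X\mid\mathcal A)+\mathsf I(\mathcal B;X'\mid Y,\mathcal A)\le2\,\mathsf I(\mathcal B;X\mid\mathcal A).$$

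Since $\tilde Z$ is independent of $\mathcal A$,

$$\mathsf I(\tilde Z;\mathcal A,X,X')=o(d).\tag{23}$$

By (22), $J\tilde v$ changes by $o(1)$ if we replace $(W,h_s,\tilde v)$ by $(W_0,\hat h,\tilde\Sigma^{1/2}\tilde Z)$ and keep the path $X$. The same holds for $J'\tilde v$, because $(\mathcal B,X')$ and $(\mathcal B,X)$ have the same law.

After this replacement, the two products form a linear centered recursion with weights $W_0$ and only initial noise $\tilde Z$. Its parameters are $\tilde\Sigma$ and the derivatives of $F$ along the two paths. By (23), Lemmas 7 and 8 apply again. The off-diagonal block of the final covariance gives

$$\langle J\tilde v\cdot J'\tilde v\rangle=\operatorname{tr}\big(K_{T-1}\cdots K_0(\tilde\Sigma)\big)+o(1).$$

Here the $K_t$ belong to $(X,X')$, which is a bridge pair from $h_s$. Lemma 11 now gives

$$\mathbb E\big[\|\mathbb E[J\tilde v\mid\mathcal B,Y]\|_d^2\mid W\big]=\mathbb E\big[\langle J\tilde v\cdot J'\tilde v\rangle\mid W\big]\le C\varepsilon_T+o(1).\tag{24}$$

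Finally, split the vector in (20) into $\tilde v$ and the remainder in (21). The contribution of $\tilde v$ equals $\mathbb E[\nabla f(Y)\cdot\mathbb E[J\tilde v\mid\mathcal B,Y]\mid W]$. Cauchy–Schwarz, (21) and (24) give, for all $f$ at once,

$$|\partial_{v_0}P^{s+T}f(h_0)|\le\big(\tfrac14c_T+C\sqrt{\varepsilon_T}+o(1)\big)\,|v_0|\,\big(P^{s+T}|\nabla f|^2(h_0)\big)^{1/2}.\qquad∎$$

*Proof of Theorem 2.* Since $\varepsilon_T\to0$, finitely many applications of Lemma 13 give a constant $T_0$ with $c_{T_0}\le1/2$ w.h.p. Submultiplicativity then proves (4) at all depths on a single event.

If $0\le f\le1$, Gaussian smoothing gives $|\nabla Pf|\le C$. Hence $P^\ell f$ is $Ce^{-\alpha\ell}$-Lipschitz for $\ell\ge1$. Since $|WF(h)-WF(h')|\le6B\sqrt d$, we get

$$|P^{\ell+1}f(h)-P^{\ell+1}f(h')|\le C\sqrt d\,e^{-\alpha\ell}.$$

Integrating $h'$ against $\pi$ proves (3). ∎

### 7.5 Verifying the assumption

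*Proof of Theorem 1.* In case 1, write $\Gamma(G)=\psi(G+\tau^2)$. The function $\psi$ is bounded and increasing, and $\psi(q)/q$ is non-increasing. For tanh this follows from concavity on $[0,\infty)$. For sine, $\psi(q)=\beta^2(1-e^{-2q})/2$.

Thus $(\tau^2+\psi(q))/q$ is strictly decreasing. There is a unique fixed point $q_*$, and all orbits converge to it monotonically. Moreover, $0\le\psi'(q_*)\le\psi(q_*)/q_*<1$.

For BN with linear activation, $\Gamma(G)$ is supported on $\mathbf 1^\perp$. It depends only on the compression of $G$ to that space and has the same eigenvectors. Let the compression have eigenvalues $\lambda_i$, and put $\mu_i=\lambda_i+\tau^2$. As in the Laplace method of [22], the new eigenvalues are

$$\lambda_i^+=n\int_0^\infty\frac{\mu_i}{1+2a\mu_i}\,e^{-an\varepsilon_0}\prod_j(1+2a\mu_j)^{-1/2}\,da.$$

For $\lambda_i\ge\lambda_j$ this gives $1\le\lambda_i^+/\lambda_j^+\le\mu_i/\mu_j$. The condition number on $\mathbf 1^\perp$ is finite after one step, and thereafter satisfies $\kappa^+-1\le\rho(\kappa-1)$. Every limit set therefore consists of multiples of the projection onto $\mathbf 1^\perp$.

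On this ray the map is $\lambda\mapsto\psi(\lambda+\tau^2)$, with

$$\psi(q)=\frac n{n-1}\,\mathbb E\frac{q\chi^2_{n-1}}{q\chi^2_{n-1}+n\varepsilon_0}.$$

The scalar argument applies, so the only compact invariant subset of the ray is its stable fixed point. By orthogonal equivariance, $D\Gamma(G_*)$ acts as a scalar on traceless symmetric matrices on $\mathbf 1^\perp$. The ratio inequality places this scalar in $[0,\rho]$. The derivative vanishes on matrices with zero compression. This proves Assumption 1.

Finally, Assumption 1 survives small $C^1$ perturbations of $\Gamma$. Indeed, $\Gamma$ strictly contracts a ball around $G_*$ in an adapted norm, and a fixed iterate maps the compact state space into the interior of that ball. Derivatives of $\Gamma$ fall on the Gaussian density, so uniform convergence of $F$ implies $C^1$ convergence of $\Gamma$. Both $\tanh(\beta x)/\beta$ and $\sin(\beta x)/\beta$ tend to $x$ uniformly on $[-\sqrt n,\sqrt n]$ as $\beta\to0$. Theorem 2 now covers all the stated cases. ∎

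## 8 Limitations and Future Directions

**Noise.** The noise may be arbitrarily small, but it is fixed as the width grows. Some noise is necessary for (3), since at $\tau=0$ the network is deterministic. The conjecture in [11] concerns independent weights without additive noise, and our theorem does not imply it.

**Constants.** The batch size is fixed. Lemma 5 uses compactness, so $C$, $\alpha$ and the bias $\eta_d$ are not explicit. We expect the sharp rate to be governed by the spectral radii of $A$ and $D\Gamma(G_*)$, with cutoff at a constant multiple of $\log d$.

**Other activations.** For BN with a strongly nonlinear odd activation, Theorem 2 reduces rapid mixing to Assumption 1, which we have not verified. Layer maps that are not odd, such as ReLU, produce a nonzero limiting mean and would require an extension of Lemma 12. Non-smooth maps would also need a replacement for the Jacobian argument.

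**Other architectures.** Residual connections and continuous time correlate the fluctuations across layers. Extending Lemmas 10 and 13 to that setting would address mixing in the noisy version of the model of [19].
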